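# Who Collects the Value of Crowdsourced WiFi? A Hazard-Rate Condition for 5G Networks with Many Plans

Claude

*Autonomous unpublished manuscript*

**Abstract.** A 5G operator who sells one flat-rate plan is known not to lose when another company offers crowdsourced WiFi as an add-on. If he sells network slices, priority or data bundles, WiFi also competes with his premium plans. We determine when he is still protected. Our model has one operator, any finite list of plans with monotone congestion, and users who differ in both value and congestion sensitivity. Suppose that the hazard rate of value is non-decreasing in value and in sensitivity, and that all users face the same WiFi terms. Let the operator keep his subscriber numbers as quotas and charge the highest market-clearing prices. We prove that, at any WiFi prices and in every user equilibrium, users in aggregate are no better off, and his revenue rises by at least the entire direct benefit that WiFi brings to his subscribers. The hazard condition is necessary: every smooth family of value distributions that violates it admits a market in which entry lowers his revenue at all prices. For arbitrary populations with unit demand, an operator who also holds congestion at its old levels keeps a share $1-\alpha$ of his revenue, where $\alpha$ bounds the share of traffic offloaded. This is tight when WiFi costs may differ across users. Finally, the positive externality of crowdsourcing can make posted prices fail where quotas succeed.

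## 1 Introduction

A crowdsourced WiFi service pools the home access points of its members, so its coverage grows with its membership. A member still needs cellular service, but he escapes cellular congestion near a shared access point. Hao and Duan [1] asked whether such a service, run by an independent company, helps or disturbs a congested 5G operator. They showed that entry does not lower the operator's profit, and that it can lower users' payoffs when 5G capacity is large. Their operator sells a single plan at a flat fee. Their users share one value for the service, and their analysis of pricing after entry takes congestion sensitivity to be uniform. They leave usage-based pricing open.

Under a single fee, the operator earns the same from a subscriber whatever that subscriber does. But 5G is designed to offer several grades of service, and a premium grade sells relief from congestion, just as WiFi does. A user may drop his premium plan for a cheap plan plus WiFi. We therefore ask *whether WiFi still helps an operator who can sell many plans, and who receives the value that WiFi creates.*

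Two difficulties stand in the way.

- *Users no longer sort by sensitivity.* In standard models of service classes [2], more sensitive users buy better plans. With an add-on, a sensitive user may buy a worse plan than a less sensitive user. When values also differ, the operator faces two-dimensional screening as in [3], with a hidden action on top. Optimal menus are not known in this generality, and with multidimensional types higher valuations need not raise optimal revenue [4].
- *The externalities have opposite signs.* Congestion discourages crowding and coverage rewards it. User equilibria are multiple, and they can jump when a price changes. A comparison that follows one equilibrium smoothly does not suffice.

Earlier work treats offloading under specific tariffs [5], an add-on network priced by the cellular provider itself [6], and add-ons without congestion [7]. Nguyen et al. [8] show that unlicensed service can lower profit and consumer surplus when it is a *substitute* for licensed service. Closest to our result on users are Gershkov and Winter [9] and Lariviere [10]. They show that introducing priority can lower consumer surplus, and [9] stresses that the seller can collect more than the efficiency gain. Their customers have one-dimensional types, and the new service belongs to the seller. The link between log-concave demand and consumer surplus is familiar from Bulow and Klemperer [11]. We use standard facts about market-clearing prices in assignment markets [12], [13], and the idea of fixing participation rather than prices to control network effects appears in Weyl [14].

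Our contributions are as follows.

- *Users can gain only through expansion (Theorem 1).* Assume the hazard condition, common WiFi terms and highest market-clearing prices. Then aggregate user surplus cannot rise unless there are more subscribers in total, or more subscribers above some level of congestion exposure. The proof counts subscribers at the points where the cost curves before and after entry cross. It never solves for an equilibrium.
- *The operator can collect the whole benefit (Theorems 2 and 3).* Under the same assumptions, selling his old subscriber numbers as quotas gives him at least his old revenue plus the direct benefit of WiFi. He needs no information about the WiFi market. The old plans may come from any usage-based tariff with finitely many usage levels. Among smooth families of value distributions, the hazard condition is necessary and sufficient for entry to be harmless in every market.
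- *Crowdsourcing changes the right instrument (Propositions 1 and 2).* With separate slices and favorable tie-breaking, posted prices can replace quotas against WiFi of fixed coverage. Against crowdsourced WiFi they can fail, even with identical users.
- *The worst-case loss equals the coverage (Theorem 4).* With unit demand and an arbitrary population, the operator can keep a share $1-\alpha$ of his revenue. No larger share can be guaranteed when WiFi costs differ across users.

Section 2 presents the model. Section 3 compares user equilibria, and Section 4 analyzes the operator's profit. Section 5 treats unequal WiFi access and arbitrary populations. Section 6 concludes.

## 2 System Model and Problem Formulation

### 2.1 Benchmark Before WiFi Entry

There is a unit mass of infinitesimal users. A user has congestion sensitivity $\theta\in[0,1]$ and value $V$, measured net of his reservation payoff, with $E|V|<\infty$. The distribution $F$ of $\theta$ is arbitrary, and we write
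$$D(t\mid\theta)=\Pr(V\ge t\mid\theta).$$
Users of the same type may split among several choices.

The 5G operator picks a *network* from an arbitrary catalog and pays its fixed cost. A network has finitely many *plans*. Plan $i$ has a data allowance $w_i>0$, a benefit $b_i$ common to all users, and a congestion function $g_i(L)\in[0,\infty]$ of the vector $L$ of plan loads. Each $g_i$ is non-decreasing in every load and continuous where it is finite. An infinite value marks an infeasible load. A subscriber to plan $i$ at price $p_i$ uses $w_i$ units of data and obtains
$$V+b_i-\theta w_i g_i(L)-p_i. \tag{1}$$
A user who opts out obtains $0$.

Slices with $g_i=L_i/Q_i$ fit this model, as do priority classes. So does any usage-based tariff with finitely many usage levels, with one plan for each level. We speak of *unit demand* when all $w_i=1$ and $b_i=0$.

A *benchmark equilibrium* consists of a network, prices $\bar p_i$, and an assignment in which almost every user chooses optimally given the feasible loads it generates. When comparing equilibria we delete plans without subscribers and assume that some plan remains. Let $\bar n_i$ be the mass of subscribers to plan $i$, so that $\bar L_i=w_i\bar n_i$. Call $\bar e_i=w_ig_i(\bar L)$ the plan's *exposure*. The least cost of service for sensitivity $\theta$ is
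$$\bar T(\theta)=\min_i\{\bar p_i-b_i+\theta\bar e_i\}. \tag{2}$$
Revenue is $\bar R=\sum_i\bar n_i\bar p_i$, and user surplus is $\bar U=E(V-\bar T(\theta))^+$. Let $\bar\pi$ be the supremum of revenue less fixed cost over all benchmark equilibria.

### 2.2 System Model After WiFi Entry

As in [1], WiFi is an add-on and is not used alone. Entry gives the subscribers of plan $i$ a finite list of *modes* $k$ of using it. Mode $k$ sends a volume $w_{ik}\in[0,w_i]$ over 5G and gives a benefit $b_{ik}$, net of WiFi fees. The *basic mode* $(w_i,b_i)$ remains available.

Let $x_{ik}$ be the mass of users in mode $k$ of plan $i$. The terms $w_{ik}$ and $b_{ik}$ may depend arbitrarily on WiFi prices, and continuously on $x$. We call the collection of terms, at given WiFi prices, a *WiFi market*. It may involve any number of providers. Until Section 5, all users face the same terms.

Loads are $L_i=\sum_kw_{ik}x_{ik}$. Put $e_{ik}=w_{ik}g_i(L)$ and $e_i=w_ig_i(L)$, so that $e_{ik}\le e_i$. The least cost of service becomes
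$$T(\theta)=\min_{i,k}\{p_i-b_{ik}+\theta e_{ik}\}. \tag{3}$$
Subscriber numbers $n_i$, revenue $R$ and user surplus $U$ are defined as before.

The model of [1] has one unit-demand plan, linear congestion and a common value. Its one extra mode has volume $1-\alpha x_W$, where $x_W$ is the mass of WiFi members.

The dynamic game has two stages.

- **Stage I.** The WiFi providers set their prices. The 5G operator picks a network and either posts prices or announces *quotas* $n_i>0$.
- **Stage II.** Users choose plans and modes optimally, given the prices and the resulting $x$. Under quotas, prices adjust so that plan $i$ has exactly $n_i$ subscribers.

Several price vectors may support one assignment, and we take the highest. Formally, prices are *tight* if there is no non-empty set of plans whose prices can all be raised by the same positive amount while almost every user's choice stays optimal. A *quota equilibrium* is a Stage II equilibrium that meets the quotas at tight prices. Before entry, quotas add nothing, since every quota equilibrium is a benchmark equilibrium.

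Our condition on the population is the following.

**Condition (H).** There is a function $r(t,\theta)\in[0,\infty]$, non-decreasing in each argument, such that
$$D(t\mid\theta)=\exp\Big(-\int_{-\infty}^t r(u,\theta)\,du\Big).$$

A common value $v$ satisfies (H), with $r=0$ for $t\le v$ and $r=\infty$ for $t>v$. So does any value that is independent of $\theta$ and has a log-concave density, such as a uniform, normal or exponential value. One may also subtract any non-decreasing function of $\theta$ from these values. The condition places no restriction on $F$.

## 3 Stage II Analysis of User Choices and Payoffs

We first record that the old subscriber numbers can always be sold.

**Lemma 1.** *Keep the network of a benchmark equilibrium and take the quotas $n=\bar n$. For every WiFi market, a quota equilibrium exists.*

*Proof.* See Appendix A. ∎

Fix an equilibrium after entry. Say that a user *prefers a set $S$ of plans by $\eta$* if every choice outside $S$, including opting out, is at least $\eta$ worse than his best choice. Write $n(S)=\sum_{i\in S}n_i$.

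**Lemma 2.** *If prices are tight, $S\ne\emptyset$ and $\eta>0$, the users who prefer $S$ by $\eta$ have mass strictly less than $n(S)$.*

*Proof.* Almost all these users subscribe to plans in $S$. If their mass were at least $n(S)$, they would include almost all subscribers of $S$. All prices in $S$ could then be raised by $\eta$ without making any choice suboptimal. ∎

Now also fix a benchmark equilibrium, possibly on a different network. Define
$$\bar N(\delta)=\sum_{i:\,\bar e_i>\delta}\bar n_i,\qquad N(\delta)=\sum_{i:\,e_i>\delta}n_i,\qquad \delta\in\mathbb R.$$
For $\delta<0$ these are the total subscriber numbers. We say that there is *no expansion* if $N(\delta)\le\bar N(\delta)$ for all $\delta$.

Let $s(\theta)$ be the fraction of users of sensitivity $\theta$ who subscribe in the benchmark. We may assume that, for all $\theta$,
$$\Pr(V>\bar T(\theta)\mid\theta)\le s(\theta)\le D(\bar T(\theta)\mid\theta). \tag{4}$$
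For $\varepsilon>0$, put
$$\varphi(\theta)=T(\theta)+\varepsilon-\bar T(\theta),\qquad \sigma(\theta)=D(T(\theta)+\varepsilon\mid\theta).$$
By (4), $s\ge\sigma$ where $\varphi>0$, and $s\le\sigma$ where $\varphi<0$.

Call $\varepsilon$ *generic* if $\varphi$ does not vanish at $0$, at $1$, at an atom of $F$, or at a kink of $T$ or $\bar T$. This excludes countably many values. For generic $\varepsilon$, the zeros of $\varphi$ form a finite $F$-null set, and $\varphi$ changes sign at each of them. An *upcrossing* is a zero at which $\varphi$ turns from negative to positive. Let $Z$ consist of the upcrossings and the point $1$.

**Lemma 3.** *Suppose that prices are tight and there is no expansion. For every generic $\varepsilon$,*
$$\int_{[0,z]}(s-\sigma)\,dF>0\qquad\text{for all } z\in Z. \tag{5}$$

*Proof.* Users with $V\ge T(\theta)+\varepsilon$ prefer the set of all plans by $\varepsilon$. Lemma 2 gives $\int\sigma\,dF<\sum_in_i\le\sum_i\bar n_i=\int s\,dF$, which is the case $z=1$.

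Let $z$ be an upcrossing and put $\delta=\bar T'(z)$. Then $T'(z)>\delta$. Let $S=\{i:e_i>\delta\}$. The line that attains (3) at $z$ has slope $T'(z)$, so its plan belongs to $S$.

Every line of a plan outside $S$ has slope at most $\delta$. Since $T$ has no kink at $z$, all such lines lie above the attaining line at $z$ by at least some $\gamma>0$. These gaps only grow as $\theta$ decreases. Hence users with $\theta\le z$ and $V\ge T(\theta)+\varepsilon$ prefer $S$ by $\min\{\varepsilon,\gamma\}$. Lemma 2 gives
$$\int_{[0,z]}\sigma\,dF<n(S)=N(\delta)\le\bar N(\delta).$$

The exposure of a benchmark subscriber is a supergradient of the concave function $\bar T$ at his sensitivity. If it exceeds $\delta$, his sensitivity is below $z$. Thus $\bar N(\delta)\le\int_{[0,z]}s\,dF$. ∎

The next lemma converts this count of users into a comparison of payoffs. It is the only step that uses (H).

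**Lemma 4.** *Assume (H). Let $T$ be any minimum of finitely many lines with non-negative slopes, and suppose that (5) holds for every generic $\varepsilon$. Then, for every $\theta_0\in[0,1]$,*
$$\int_{[0,\theta_0]}\int_{\bar T(\theta)}^{T(\theta)}D(t\mid\theta)\,dt\,dF(\theta)\ge0, \tag{6}$$
*where the inner integral is signed. If all users have value $v$, then also $T\ge\min\{\bar T,v\}$ on $[0,1]$.*

*Proof.* Fix a generic $\varepsilon$. Write $G(I)=\int_I(s-\sigma)\,dF$ and
$$t^*=T(\theta)+\varepsilon,\qquad \rho(\theta)=r(t^*,\theta),\qquad J(\theta)=\int_{\bar T(\theta)}^{t^*}D(t\mid\theta)\,dt.$$
The function $\rho$ is non-decreasing, because $T$ is non-decreasing and $r$ is monotone in both arguments.

*Step 1: $G(I)\ge0$ for every initial interval $I$ of $[0,1]$.* As $I$ grows, $G(I)$ does not increase where $\varphi<0$ and does not decrease where $\varphi>0$. Each negative stretch of $\varphi$ ends at a point of $Z$. Each positive stretch starts at $0$ or at an upcrossing. So $G(I)$ is at least $G(\emptyset)=0$ or at least one of the integrals in (5).

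*Step 2: $\rho>0$ wherever $\varphi<0$.* Suppose that $\rho(\theta_1)=0$ and $\varphi(\theta_1)<0$. Then $\rho=0$ on $[0,\theta_1]$, so $\sigma=1\ge s$ there. Also $\sigma\ge s$ almost everywhere from $\theta_1$ to the end $z\in Z$ of its negative stretch. This contradicts (5).

*Step 3: if $\rho<\infty$ then $\rho J\ge s-\sigma$, and if $\rho=\infty$ then $J\ge0$.* We suppress $\theta$ and first take $\rho<\infty$.

If $\varphi\ge0$, then $r\le\rho$ on $[\bar T,t^*]$, so $D(t)\ge D(\bar T)e^{-\rho(t-\bar T)}$ there. Integrating gives
$$\rho J\ge D(\bar T)(1-e^{-\rho\varphi})\ge D(\bar T)-\sigma.$$
If $\varphi<0$, then $r\ge\rho$ on $[t^*,\bar T]$, so $D(t)\le\sigma e^{-\rho(t-t^*)}$ there. Hence
$$-\rho J\le\sigma(1-e^{-\rho|\varphi|})\le\sigma-D(\bar T).$$
In both cases (4) gives the claim. If $\rho=\infty$, then $D$ vanishes to the right of $t^*$, so $J\ge0$.

*Step 4: integration.* For $M>0$, let $\omega=\min\{M,1/\rho\}$ on $[0,\theta_0]$ and $\omega=0$ elsewhere. Almost everywhere on $[0,\theta_0]$,
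$$J\ge\omega\,(s-\sigma)-|\varphi|\,\mathbf 1\{\varphi<0,\ \rho<1/M\}. \tag{7}$$
For $\rho\ge1/M$ this is Step 3. For $\rho<1/M$ and $\varphi>0$, we have $J\ge0$ and $s-\sigma\le\rho J\le J/M$. For $\rho<1/M$ and $\varphi<0$, we have $J\ge-|\varphi|$ and $s-\sigma\le0$.

The sets $\{\omega>u\}$ are initial intervals, so Step 1 gives
$$\int\omega\,(s-\sigma)\,dF=\int_0^MG(\{\omega>u\})\,du\ge0.$$
By Step 2 and dominated convergence, the integral of the last term of (7) tends to $0$ as $M\to\infty$. Therefore $\int_{[0,\theta_0]}J\,dF\ge0$. The inner integral in (6) is at least $J-\varepsilon$. Letting $\varepsilon\to0$ through generic values proves (6).

Finally, let the value be common, and suppose that $T(\theta)<\min\{\bar T(\theta),v\}$. A small generic $\varepsilon$ gives $\varphi(\theta)<0$ and $\rho(\theta)=0$, contrary to Step 2. ∎

**Theorem 1.** *Assume (H). Compare any benchmark equilibrium with any equilibrium after entry that has tight prices and no expansion. For every $\theta_0$, the total payoff of the users with $\theta\le\theta_0$ does not increase. In particular, $U\le\bar U$. If the value is common, no user's payoff increases.*

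*Proof.* We have $E[(V-T(\theta))^+\mid\theta]=\int_{T(\theta)}^\infty D(t\mid\theta)\,dt$, and likewise for $\bar T$. So the left side of (6) is the total loss of these users, and Lemmas 3 and 4 apply. With a common value, $T\ge\min\{\bar T,v\}$ gives $(v-T)^+\le(v-\bar T)^+$. ∎

Intuitively, WiFi shifts the subscriber base toward sensitive users. Under (H), their values are concentrated near the cost of service, so they obtain less surplus than the users whom they displace.

Theorem 1 allows the operator to reoptimize, provided that he does not expand. For example, suppose that a single plan served everyone before entry and that he keeps this network. Expansion is then impossible, so users cannot gain in aggregate at any tight price. This extends the weak form of [1, Proposition 7] to every population satisfying (H). If he does expand, users may gain, as [1] observes numerically for small capacity.

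## 4 Equilibrium Analysis of the 5G Operator's Profit

### 4.1 The Operator Can Collect the Whole Benefit

Suppose that the operator keeps his network and sells the quotas $n=\bar n$. Loads can only fall, so $e_i\le\bar e_i$. If a benchmark subscriber of plan $i$ could keep that plan at its old price, he would gain
$$\max_k\{b_{ik}-\theta e_{ik}\}-(b_i-\theta\bar e_i)\ \ge0. \tag{8}$$
This counts both his own use of WiFi, net of fees, and the fall in congestion. Let $\Gamma$ be the total of (8) over benchmark subscribers. We call it the *direct benefit* of WiFi.

**Theorem 2.** *Assume (H). Fix any benchmark equilibrium, and let the operator keep its network and sell the quotas $n=\bar n$. For every WiFi market and every quota equilibrium, the conclusions of Theorem 1 hold, and*
$$R-\bar R\ \ge\ \Gamma+(\bar U-U)\ \ge\ \Gamma\ \ge\ 0.$$

*Proof.* Since $n=\bar n$ and $e_i\le\bar e_i$, there is no expansion. Theorem 1 therefore applies.

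A benchmark subscriber of plan $i$ can still choose that plan. His payoff thus changes by at least (8) minus $p_i-\bar p_i$. Every other user had payoff $0$ and can still opt out. Summing over users gives
$$U-\bar U\ge\Gamma-\sum_i\bar n_i(p_i-\bar p_i)=\Gamma-(R-\bar R).\qquad ∎$$

Individual prices may fall, because premium users may leave for a cheap plan with WiFi. Theorem 2 says that the other prices rise by enough to cover this. The gain is strict whenever congestion falls in a plan whose benchmark subscribers have positive average sensitivity.

**Corollary 1.** *Assume (H), and allow the operator to sell by quota. In every pure or mixed equilibrium of the dynamic game, his expected profit is at least $\bar\pi$. This holds for any order of moves in Stage I and any selection among Stage II equilibria.*

*Proof.* By Lemma 1 and Theorem 2, he can secure the profit of any benchmark equilibrium, whatever the WiFi providers do. ∎

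The guarantee does not rely on the existence of a Stage I equilibrium, which we do not claim. If the benchmark is a usage-based tariff, he obtains the guarantee by selling its usage levels as prepaid bundles.

The WiFi congestion of [1, Section 7] is also covered. It adds a term to $e_{ik}$ in a mode with $b_{ik}\le b_i$. If this makes $e_{ik}>e_i$, the mode is dominated by the basic mode and can be omitted from (3). The proofs are then unchanged.

### 4.2 The Hazard Condition Is Necessary

Write $V=v+\xi$, where $v$ is a common level. Call a family of conditional distributions of $\xi$ given $\theta\in[0,1]$ *smooth* if each has a finite mean and a positive density on $\mathbb R$, and the hazard rate $r(t,\theta)$ is jointly continuous.

**Theorem 3.** *For a smooth family, the following are equivalent.*

1. *The hazard rate $r$ is non-decreasing in both arguments.*
2. *For every $v$, $F$, network, benchmark equilibrium and WiFi market, some Stage II equilibrium on that network, at some prices, has $R\ge\bar R$.*

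*If (1) fails, then (2) fails with two sensitivity levels, two unit-demand plans with hard load limits, and one WiFi service of arbitrarily small fixed coverage.*

*Proof.* See Appendix B. ∎

Intuitively, the reciprocal hazard rate measures how far the price to a group must move when its subscriber number changes. WiFi draws additional sensitive users into the cheap plan, where they displace insensitive users. If the sensitive group has the lower hazard rate, the premium price falls by more than the rise in the cheap price can repay.

### 4.3 Posted Prices Versus Quotas

One might hope to compute the prices of a quota equilibrium and simply post them. This works against conventional WiFi, by the usual uniqueness argument for Wardrop equilibria.

**Proposition 1.** *Suppose that the WiFi terms do not depend on $x$, each $g_i$ depends only on $L_i$, and $\theta>0$ almost surely. At given prices, all Stage II equilibria have the same congestion levels. Hence posting the prices of a quota equilibrium earns at least its revenue when ties are broken in the operator's favor.*

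*Proof.* Take two equilibria with loads $L,\hat L$ and congestion levels $g,\hat g$. Suppose that a user chooses $(i,k)$ in the first and $(j,l)$ in the second, where opting out has volume zero. Adding his two optimality inequalities and dividing by $\theta$ gives
$$w_{ik}(g_i-\hat g_i)\le w_{jl}(g_j-\hat g_j).$$
Integrating over users gives $\sum_i(L_i-\hat L_i)(g_i-\hat g_i)\le0$. Every term is non-negative, so $g=\hat g$. The two equilibria therefore differ only in how indifferent users choose. ∎

Crowdsourcing breaks this argument. Take WiFi coverage $\alpha x_W$ and WiFi profit $x_W(p_W-c)$, where $p_W\ge c$ is the WiFi price. Select the Stage II equilibrium with the largest $x_W$. These are the assumptions of [1].

**Proposition 2.** *There is a market with identical users and two unit-demand slices in which $\bar R=1.5$, but revenue after entry is at most $1.4025$ whenever the operator posts prices and the WiFi provider best-responds.*

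*Proof.* See Appendix C. ∎

This market satisfies (H), so quotas secure $1.5$. Posted prices allow the users to move together to the cheap plan, and their number then makes WiFi worth buying. To prevent this, the operator must underprice and congest his premium plan.

## 5 Extension to Unequal WiFi Access and Arbitrary Populations

In this section demand is unit. Users fall into finitely many groups, which may be correlated with their types in any way. Each group has its own finite list of options $(q,c)$, including $(1,0)$. A user who takes plan $i$ with option $(q,c)$ contributes $q$ to its load and obtains
$$V-p_i-c-q\theta g_i(L).$$
The terms may depend continuously on the masses making each choice. We assume that $q\in[1-\alpha,1]$ for some $\alpha\in(0,1)$. Lemma 1 still holds, with masses counted group by group, and Lemma 2 is unchanged.

**Theorem 4.** *Fix a benchmark equilibrium, and let the operator keep its network and sell the quotas $n=\bar n$.*

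*(a) Under (H), every quota equilibrium has $R\ge\bar R$.*

*(b) Let the population be arbitrary and all $\bar p_i\ge0$. Suppose that the operator slows traffic as needed to keep each plan at its benchmark congestion. Then every quota equilibrium has $p_i\ge(1-\alpha)\bar p_i$ for all $i$. In particular, $R\ge(1-\alpha)\bar R$.*

*(c) For every $\kappa>1-\alpha$, there is a market with a benchmark equilibrium of revenue $\bar R$ in which every equilibrium after entry has $R<\kappa\bar R$, although the operator may reprice, split and slow his plans at will. For every $\kappa>1/(1+\alpha)$, there is such a market with common WiFi terms and unlimited 5G capacity.*

*Proof.* See Appendices D and E. ∎

Thus the worst-case share of revenue retained is exactly $1-\alpha$ when WiFi costs vary across users. With common terms it lies between $1-\alpha$ and $1/(1+\alpha)$, and these agree to first order in $\alpha$.

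In the markets of part (c), sensitive users have higher values. The operator uses congestion to keep them out of the cheap plans, as a seller of damaged goods does [15]. WiFi lets them undo part of the damage.

## 6 Conclusion

We have studied whether WiFi entry helps a monopoly 5G operator who sells many plans. Under the hazard condition and common WiFi terms, quotas let him collect at least the whole direct benefit of WiFi. At tight prices, users can then gain in aggregate only through expansion. Among smooth families the condition is also necessary for entry always to be harmless to him. Without it, a unit-demand operator need lose no more than the share of traffic that can be offloaded.

Several questions remain open. One is the exact worst-case loss under common WiFi terms. Another is whether posted prices suffice against crowdsourced WiFi when congestion is linear and capacity can be sliced freely. Competition among 5G operators is also outside our model.

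## Appendix A: Proof of Lemma 1

Let $X$ be the compact convex set of mass vectors $x$ that meet the quotas. For $x\in X$, the loads are at most $\bar L$. Hence congestion is finite and continuous on $X$.

Freeze the terms and congestion levels at $x$. For $y\in X$, let $W(x,y)$ be the largest total user payoff, before 5G fees, over assignments with masses $y$.

We use Kantorovich duality [16, Theorem 5.10] in the following form. In a transport problem with finitely many destinations of positive mass and continuous integrable payoffs, an optimum exists. Moreover, there are destination prices under which every optimal assignment gives almost every user a best destination.

The function $W$ is concave in $y$, since assignments can be mixed. It is continuous in $x$, uniformly in $y$. It is also continuous in $y$: because $E|V|<\infty$, reassigning a vanishing mass of users has a vanishing effect on the total payoff. By Kakutani's theorem, some $x\in X$ maximizes $W(x,\cdot)$.

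An optimal assignment with these masses $x$ is then optimal among all assignments that meet the quotas. In particular, almost every subscriber uses a best mode of his plan. Apply duality with the plans and opting out as destinations, and normalize the price of opting out to zero. This gives supporting prices. If nobody opts out, apply duality to the plans alone. In that case $V$ is bounded below, because everyone subscribed in the benchmark, and lowering all prices by a constant makes participation optimal.

The set of supporting prices is closed. Each coordinate is bounded above, since each plan has a positive mass of subscribers with non-negative payoff. Thus $\sum_in_ip_i$ attains a maximum on this set, and a maximizer is tight. ∎

## Appendix B: Proof of Theorem 3

Statement (1) gives (H) for every $v$, so it implies (2) by Lemma 1 and Theorem 2.

Suppose that (1) fails. By continuity, there are $t_1<t_2$ and $0<\theta_1<\theta_2$ with
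$$r_1:=r(t_1,\theta_1)>r(t_2,\theta_2)=:r_2.$$
Give each sensitivity mass $1/2$, and call the two populations types 1 and 2. Put
$$D_j(u)=\tfrac12\Pr(\xi\ge u\mid\theta_j),\qquad \bar n_j=D_j(t_j),\qquad d=\frac{t_2-t_1}{\theta_2-\theta_1}.$$

Plan 1 has congestion $d$ and load limit $\bar n_1$. Plan 2 has congestion $0$ and load limit $\bar n_2$. At the prices
$$\bar p_1=v+t_1-\theta_1d,\qquad \bar p_2=v+t_2,$$
it is an equilibrium for the users of type $j$ with $\xi\ge t_j$ to take plan $j$.

**Choice of parameters.** Take $v>0$ so large that $\bar p_1>1/r_1$ and
$$\begin{aligned}
(v+u-\theta_1d)D_1(u)&<\bar p_1\bar n_1 &&(u>t_1),\\
(v+u)D_1(u)&<\bar p_1\bar n_1 &&(u\ge t_2),\\
(v+u)D_2(u)&\le\bar p_2\bar n_2 &&(u\ge t_2),\\
v\max\{\bar n_2,\ \bar n_1+\bar n_2/2\}+E\xi^+&<\bar R.
\end{aligned} \tag{9}$$
The first and third inequalities can be met because $(u-t_j)D_j(u)/(D_j(t_j)-D_j(u))$ is bounded on $u>t_j$. Indeed, this ratio tends to $1/r_j$ as $u\downarrow t_j$, and its numerator is bounded since the mean is finite. The second follows from $D_1(t_2)<\bar n_1$. The fourth follows from $\bar R=v(\bar n_1+\bar n_2)+O(1)$.

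Next take any coverage $a\in(0,1)$ so small that
$$\frac{\bar n_1}{1-a}\le\bar n_1+\frac{\bar n_2}2,\qquad \frac1{r_1}-\frac1{r_2}+a\Big(\bar p_1-\frac1{r_1}\Big)<0. \tag{10}$$
WiFi offloads the share $a$ at price $a\theta_2d-\eta$, where $0<\eta<a(t_2-t_1)$ will be small. Type 1 never buys WiFi, and nobody buys it with plan 2. A user of type 2 in plan 1 always buys it and gains $\eta$.

**Revenue after entry.** Consider any equilibrium. If at most one plan is used, the mass of subscribers is at most $\max\{\bar n_2,\bar n_1/(1-a)\}$. Each pays at most $v+\xi^+$, so $R<\bar R$ by (9) and (10).

If both plans are used, then $\theta_1d\le p_2-p_1\le\theta_2d-\eta$. The least costs of the two types are therefore $v+u_1:=p_1+\theta_1d$ and $v+u_2:=p_2$, with
$$0\le u_2-u_1\le t_2-t_1-\eta.$$
Type $j$ has $D_j(u_j)$ subscribers.

*Case 1: $u_2\ge t_2$.* Then $u_1>t_1$. Type 2 pays at most $(v+u_2)D_2(u_2)$ in total. If $u_1<u_2$, type 1 uses only plan 1 and pays $(v+u_1-\theta_1d)D_1(u_1)$. If $u_1=u_2$, it pays at most $(v+u_1)D_1(u_1)$, with $u_1\ge t_2$. In both cases (9) gives $R<\bar R$.

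*Case 2: $u_2<t_2$.* Put $C=D_2(u_2)-\bar n_2>0$ and $A=\bar n_1-D_1(u_1)$. At least a mass $C$ of type 2 uses plan 1. This forces $u_2-u_1=t_2-t_1-\eta>0$, so type 1 uses only plan 1. The load limit of plan 1 gives $A\ge(1-a)C$.

Hence $u_1-t_1$ and $t_2-u_2$ are positive and sum to $\eta$. Since $p_2\ge p_1$, we have $R\le p_2\bar n_2+p_1(\bar n_1-A+C)$. Thus
$$R-\bar R\le\bar n_1(u_1-t_1)-\bar n_2(t_2-u_2)+p_1(C-A).$$
As $\eta\to0$, uniformly over such equilibria,
$$\bar n_1(u_1-t_1)=A\Big(\frac1{r_1}+o(1)\Big),\qquad \bar n_2(t_2-u_2)=C\Big(\frac1{r_2}+o(1)\Big),\qquad p_1=\bar p_1+o(1).$$
Using $\bar p_1>1/r_1$ and $A\ge(1-a)C$, we obtain
$$R-\bar R\le C\Big[\frac1{r_1}-\frac1{r_2}+a\Big(\bar p_1-\frac1{r_1}\Big)+o(1)\Big].$$
By (10), this is negative for small $\eta$. ∎

## Appendix C: Proof of Proposition 2

All users have $V=2$ and $\theta=1$. Plan 1 has congestion $1$. Plan 2 has congestion $g=\min\{1,(4L_2-2)^+\}$. Take $\alpha=0.9$ and $c=0.6$.

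Revenue never exceeds total value less congestion costs and WiFi fees. When nobody uses WiFi, this gives
$$R\le1+n_2(1-g). \tag{11}$$
The right side is at most $1.5$ for $n_2\le1/2$. It equals $1+(2+g)(1-g)/4$ for $0<g<1$, and it equals $1$ for $g=1$. The prices $(1,2)$ with $n_1=n_2=1/2$ attain $1.5$, so this is the best benchmark revenue. If only one plan is used and nobody uses WiFi, revenue is at most $1$.

Now let the WiFi provider best-respond to posted prices.

*Case 1: $x_W>0$.* A member whose plan has congestion $d$ must have $\alpha x_Wd\ge p_W$. His WiFi fee and congestion cost sum to
$$p_W+(1-\alpha x_W)d\ge\frac{p_W}{\alpha x_W}.$$
The members together bear at least $c/\alpha=2/3$. Hence $R\le4/3$.

*Case 2: $x_W=0$.* The WiFi provider earns nothing. Since he best-responds and the largest $x_W$ is selected, no price $p_W>c$ admits an equilibrium with members.

We may assume that both plans are used. Then $p_1+1\le2$ and $p_1+1=p_2+g$. Suppose that $g<0.3$, so that $p_2>p_1+0.7$. For $p_W$ slightly above $0.6$, it is an equilibrium for everyone to take plan 1 with WiFi. This choice costs $p_1+p_W+0.1$, which is less than each of $p_2$, $p_1+1$ and $2$. This is a contradiction.

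Therefore $g\ge0.3$, and (11) gives $R\le1+2.3\cdot0.7/4=1.4025$. ∎

## Appendix D: Proof of Theorem 4(a) and (b)

Let $T^\circ(\theta)=\min_i\{p_i+\theta e_i\}$ be the least cost without WiFi. Define $\varphi$, $\sigma$, generic $\varepsilon$ and $Z$ with $T^\circ$ in place of $T$.

At an upcrossing $z$, put $\delta=\bar T'(z)$, and let plan $h$ attain $T^\circ(z)$. Then $e_h>\delta$. As in Lemma 3, there is $\gamma>0$ such that
$$p_l+\tau e_l\ge p_h+\tau e_h+\gamma\qquad\text{whenever } e_l\le\delta \text{ and } \tau\le z. \tag{12}$$
A user with option $(q,c)$ ranks plans by $p_i+q\theta e_i$. If $\theta\le z$, then $q\theta\le z$, so (12) applies to every option that he has.

**Part (a).** By (12), users with $\theta\le z$ and $V\ge T^\circ(\theta)+\varepsilon$ prefer $\{i:e_i>\delta\}$ by $\min\{\varepsilon,\gamma\}$. There is no expansion, so the counting in Lemma 3 gives (5) for $T^\circ$. Lemma 4 and (4) then yield
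$$0\le\int\!\!\int_{\bar T}^{T^\circ}D\,dt\,dF\le\int s\,(T^\circ-\bar T)\,dF.$$
For a benchmark subscriber of plan $i$, the inequality $e_i\le\bar e_i$ gives $p_i-\bar p_i\ge T^\circ(\theta)-\bar T(\theta)$. Integrating over these subscribers proves $R\ge\bar R$.

**Part (b).** Now $e_i=\bar e_i$ for all $i$. Suppose that the claim fails. Among the plans with $p_j<(1-\alpha)\bar p_j$, choose one with the largest $e_j$. Put $\eta=(1-\alpha)\bar p_j-p_j>0$.

Let $[\theta_-,\theta_+]$ be the non-empty interval in $[0,1]$ on which plan $j$ attains $\bar T$. On it, $T^\circ-\bar T\le p_j-\bar p_j\le-\eta$. Choose a generic $\varepsilon<\eta$. Let $z\in Z$ be the end of the negative stretch of $\varphi$ that contains this interval.

If $z$ is an upcrossing, put $\delta=\bar T'(z)$. Then $\delta<e_j$, because $z>\theta_+$. Otherwise put $\delta=-1$. The set
$$S=\{i:\delta<e_i\le e_j\}$$
contains $j$. By concavity of $\bar T$, every benchmark subscriber of $S$ has $\theta\in[\theta_-,z]$. We show that he prefers $S$ by a fixed positive amount after entry.

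- Since $\varphi(\theta)\le0$, we have $V\ge\bar T(\theta)\ge T^\circ(\theta)+\varepsilon$. So opting out is worse than his best choice by at least $\varepsilon$.
- By (12), every choice in a plan with $e_l\le\delta$ is worse by at least $\gamma$.
- If $e_l>e_j$, then $p_l\ge(1-\alpha)\bar p_l$ by the choice of $j$. Also $\theta(e_l-e_j)\ge\theta_-(e_l-e_j)\ge\bar p_j-\bar p_l$. For each $q\ge1-\alpha$, it follows that $(p_l+q\theta e_l)-(p_j+q\theta e_j)\ge\eta$.

These users have mass $n(S)$, which contradicts Lemma 2. ∎

## Appendix E: Proof of Theorem 4(c)

**Unequal WiFi costs.** Fix an integer $K$ and a small $\varepsilon>0$. Define $d_K=0$ and $d_{j-1}=1+\alpha d_j$. Then $d_{j-1}-d_j=\alpha^{K-j}$ and $d_j\le1/(1-\alpha)$.

Group $j\in\{1,\dots,K\}$ has sensitivity $\theta_j=\varepsilon^{K-j}$, value $V_j=\theta_jd_{j-1}$ and mass $\mu/\theta_j$, where $\mu$ normalizes the total mass. Its WiFi option is $(1-\alpha,\ \alpha\theta_jd_j)$.

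The catalog contains all finite lists of plans with constant congestion levels. Loads are feasible if, for each $j$, the total load at levels below $d_j$ is at most $M_j=\sum_{l>j}\mu/\theta_l$.

Before entry, sell level $d_j$ to group $j$ at price $\theta_j\alpha^{K-j}$. The loads are feasible, and every user has payoff zero. A more congested plan gives group $j$ a negative payoff, since its level is at least $d_{j-1}$. A less congested plan costs at least $\theta_{j+1}\alpha^K$, which exceeds $V_j$ for small $\varepsilon$. This is therefore an equilibrium, with
$$\bar R=\mu\,\frac{1-\alpha^K}{1-\alpha}.$$

After entry, write $y(d)=1-(1-\alpha)d\le1$. By offloading, a member of group $j$ obtains $\theta_jy(d)$ at level $d$, before the 5G fee. Offloading is optimal when $d\ge d_j$.

Members of group $j$ at levels below $d_j$ have mass at most $M_j/(1-\alpha)$, and each pays at most $\theta_j/(1-\alpha)$. For fixed $K$ and $\alpha$, their total payment is $\mu\,O(\varepsilon)$.

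Now consider the groups $j$ in which a positive mass pays a positive price at some level $d\ge d_j$. Let $P_j$ be the highest such price, and let $y_j$ be the corresponding value of $y$. Participation gives $P_j\le\theta_jy_j\le\theta_j$. If $l<j$ are consecutive among these groups, optimality for group $j$ gives $\theta_jy_j-P_j\ge\theta_jy_l-P_l$. Hence
$$\frac{P_j}{\theta_j}\le y_j-y_l+\varepsilon.$$
The sum telescopes to $\sum_jP_j/\theta_j\le1+K\varepsilon$. Thus $R\le\mu(1+O(\varepsilon))$ in every equilibrium. Taking $K$ large and then $\varepsilon$ small proves the first claim.

**Common WiFi terms.** Allow any finite list of constant congestion levels, with no load limits. Type 1 has $\theta=\varepsilon$, value $V_1=\varepsilon/(1-\alpha)$ and mass $\mu/V_1$. Type 2 has $\theta=1$, value $1$ and mass $\mu$.

Before entry, selling level $1$ at price $\alpha V_1$ and level $0$ at price $1$ earns $\bar R=\mu(1+\alpha)$.

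Offer everyone the option $(1-\alpha,\ \alpha V_1)$. At level $d$, before the 5G fee, type 1 obtains $\max\{V_1y(d),(1-\alpha)V_1y(d)\}$. Type 2 obtains at least $y(d)-\alpha V_1$ and at most $1$.

If no positive mass of type 1 pays a positive price, then $R\le\mu$. Otherwise, let $y_1>0$ correspond to the most expensive plan used by type 1. Its price is at most $V_1y_1\le V_1$, so type 1 pays at most $\mu y_1$ in total. A user of type 2 can secure $y_1-2V_1$ in that plan, so he pays at most $1-y_1+2V_1$. Therefore $R\le\mu(1+2V_1)$. Letting $\varepsilon\to0$ proves the second claim. ∎

## References

[1] S. Hao and L. Duan, "To help or disturb: Introduction of crowdsourced WiFi to 5G networks," arXiv:2206.08261, 2022.

[2] R. Gibbens, R. Mason, and R. Steinberg, "Internet service classes under competition," *IEEE Journal on Selected Areas in Communications*, vol. 18, 2000.

[3] J.-C. Rochet and L. Stole, "Nonlinear pricing with random participation," *Review of Economic Studies*, vol. 69, 2002.

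[4] S. Hart and P. J. Reny, "Maximal revenue with multiple goods: Nonmonotonicity and other observations," *Theoretical Economics*, vol. 10, 2015.

[5] J. Lee, Y. Yi, S. Chong, and Y. Jin, "Economics of WiFi offloading: Trading delay for cellular capacity," arXiv:1207.6607, 2012.

[6] C. Joe-Wong, S. Sen, and S. Ha, "Offering supplementary network technologies: Adoption behavior and offloading benefits," arXiv:1209.5004, 2012.

[7] M. K. Chen and B. Nalebuff, "One-way essential complements," Cowles Foundation Discussion Paper, 2006.

[8] T. Nguyen, H. Zhou, R. A. Berry, M. L. Honig, and R. Vohra, "The cost of free spectrum," *Operations Research*, vol. 64, 2016.

[9] A. Gershkov and E. Winter, "Gainers and losers in priority services," *Journal of Political Economy*, vol. 131, 2023.

[10] M. A. Lariviere, "Priority queues and consumer surplus," working paper, Northwestern University, 2018.

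[11] J. Bulow and P. Klemperer, "Regulated prices, rent seeking, and consumer surplus," *Journal of Political Economy*, vol. 120, 2012.

[12] G. Demange, D. Gale, and M. Sotomayor, "Multi-item auctions," *Journal of Political Economy*, vol. 94, 1986.

[13] N. E. Gretsky, J. M. Ostroy, and W. R. Zame, "The nonatomic assignment model," *Economic Theory*, vol. 2, 1992.

[14] E. G. Weyl, "A price theory of multi-sided platforms," *American Economic Review*, vol. 100, 2010.

[15] R. J. Deneckere and R. P. McAfee, "Damaged goods," *Journal of Economics & Management Strategy*, vol. 5, 1996.

[16] C. Villani, *Optimal Transport: Old and New*. Springer, 2009.
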